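# Discrete-time replicator dynamics in congestion games: exactly when imitation leads to chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Falniowski and Mertikopoulos compared three discrete-time models behind the replicator dynamics in $2\times2$ congestion games. They showed that pairwise proportional imitation can be Li–Yorke chaotic if both equilibrium shares exceed $0.444\ldots$ We determine exactly when this happens, in linear congestion games with any number of actions.

(i) With three or more actions, imitation converges to equilibrium from every interior state, for every step size that preserves the interior of the simplex. At the limiting step size exactly one game, up to scale, is an exception, and it is chaotic.

(ii) With two actions, chaos occurs for some step size if and only if both shares exceed a constant $q_\infty\approx0.3944$. Orbits of all periods occur if and only if both shares are at least $q_3\approx0.4204$.

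(iii) With two actions, under imitation and under exponential weights, a single threshold separates the step sizes that give all periods from those that do not.

## 1. Introduction

The replicator dynamics [20] are the standard description of a population that shifts towards its better-paid strategies. They arise as the small-step limit of reproduction in biology, of imitation in economics, and of exponential weights in online learning. In congestion games they converge to Nash equilibrium.

Falniowski and Mertikopoulos [9] showed that the three underlying models disagree when the step size is large. Take two actions, and let $p_*\le1/2$ be the smaller equilibrium share. Their Theorem 1 says that the biological model always converges, and that exponential weights become chaotic unless $p_*=1/2$. Imitation lies in between. It converges if $p_*<1/3$, and for large steps it is chaotic, with orbits of all periods, if $p_*>(31-12\sqrt3)/23\approx0.4441$. The theorem does not decide whether chaos occurs between these values, and it does not cover larger games. This leaves the following question.

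> *In which congestion games can imitation be chaotic, and what happens when there are more than two actions?*

**Our contributions.** We answer this question for congestion games with $m$ actions and linear costs.

1. For $m\ge3$, imitation converges globally. The proof uses a Lyapunov function built from Schur's inequality.
2. For $m=2$, we replace the sufficient condition of [9] by two necessary and sufficient conditions, one for Li–Yorke chaos and one for orbits of all periods.
3. For $m=2$, increasing the step size never removes period three, under imitation or under exponential weights. The thresholds in [9] mark the point where a sufficient condition starts to hold, and we replace them by exact ones.

**Related work.** Chaos in the two-action imitation map was observed numerically in [17, 21] and proved in [9], which is the closest earlier work. Bielawski, Cholewa and Falniowski [1] later obtained chaos in every $2\times2$ anti-coordination game by modifying the revision protocol. Here the protocol is not modified. For exponential weights, chaos at large steps was proved in [5, 16] and extended to many routes in [6]. Bifurcations and invariant measures of that map are studied in [2, 11]. The imitation map of the symmetric three-action game belongs to the family of equivariant planar maps studied in [4].

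Our two-action results rest on monotonicity in a family of cubic maps. Milnor and Tresser [15] proved that the level sets of entropy for real cubics are connected, but this does not give monotonicity along a prescribed curve. At the maximal step size our family becomes $\mu y(1-y)^2$, whose monotonicity is known by complex methods [12, 15]. We reprove what we need of this and claim no novelty for it. The new point is monotonicity in the step size, where both critical values move freely.

For this we borrow an idea of Eckmann and Epstein [8]: the linearized doubling operator at the Feigenbaum fixed point preserves a cone of positive decreasing functions. We prove bounds that make such a cone invariant along the successive renormalizations of our maps.

**Notation.** We write $e_i$ for the standard basis vectors, $f^n$ for iterates, and $h(f)$ for topological entropy. The Schwarzian derivative is $Sf=f'''/f'-\frac32(f''/f')^2$. A 3-cycle is an orbit of least period three.

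## 2. Preliminaries

A continuum of agents chooses among $m\ge2$ actions. The state of the population is a point $x$ of the unit simplex $\mathcal X\subset\mathbb R^m$, and it is *interior* if all $x_i>0$. Agents are matched at random to play a symmetric game with matrix $M$. Action $i$ earns $u_i(x)=(Mx)_i$, and the mean payoff is $u(x)=\sum_ix_iu_i(x)$. The replicator dynamics are
$$\dot x_i=x_i\,[u_i(x)-u(x)].\tag{RD}$$

## 3. Dynamics

Each model is a map $x\mapsto x^+=f(x)$ with step size $\delta>0$, and each gives (RD) as $\delta\to0$. Derivations are in [9].

**Model I: Intra-species competition.**
$$x_i^+=x_i\,\frac{1+\delta u_i(x)}{1+\delta u(x)}.$$

**Model II: Pairwise proportional imitation.**
$$x_i^+=x_i+\delta x_i\,[u_i(x)-u(x)].$$

**Model III: Learning with exponential weights.**
$$x_i^+=\frac{x_i\exp(\delta u_i(x))}{\sum_jx_j\exp(\delta u_j(x))}.$$

## 4. Analysis and results

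**Definition 1** ([14]). A map $f$ is *Li–Yorke chaotic* if there is an uncountable set in which any two distinct points $x,x'$ satisfy
$$\liminf_n|f^n(x)-f^n(x')|=0<\limsup_n|f^n(x)-f^n(x')|.$$

We study the game
$$M_{ii}=0,\qquad M_{ij}=\gamma_j>0\quad(i\ne j),\tag{1}$$
in which $\gamma_j$ is the gain from avoiding an opponent who plays $j$. For $m=2$ this is the game of [9], with $(\gamma_1,\gamma_2)=(\gamma_B,\gamma_A)$. Since $u_i(x)=\sum_j\gamma_jx_j-\gamma_ix_i$, payoff differences are those of $m$ parallel routes with costs $\gamma_ix_i$. Put
$$\bar\gamma=\Big(\sum_i\gamma_i^{-1}\Big)^{-1},\qquad p_i=\frac{\bar\gamma}{\gamma_i},\qquad p_*=\min_ip_i,\qquad\delta^*=\frac4{\gamma_{\max}-\bar\gamma}.$$
The state $p$ is the unique Nash equilibrium of the population game.

Two constants come from the maps $g_\mu(y)=\mu y(1-y)^2$ of $[0,1]$, where $\mu\le27/4$. Let $\mu_\infty$ be the infimum of the $\mu$ with $h(g_\mu)>0$. Let $\mu_3$ be the infimum of the $\mu$ for which $g_\mu$ has a 3-cycle. With $P(\mu)=(\sqrt\mu-1)/(\sqrt\mu+1)$, define
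$$q_\infty=P(\mu_\infty),\qquad q_3=P(\mu_3),\qquad q_0=P(45/8)=0.4068\ldots$$
We will prove that $1/3\le q_\infty<q_0$ and $q_3<0.423$. Numerically, $\mu_\infty\approx5.3005$ and $\mu_3\approx6.0047$, so $q_\infty\approx0.3944$ and $q_3\approx0.4204$. These approximations are not used in the proofs.

**Theorem 1.** *In the game (1) the following hold.*

- ***Model I.*** *For all $m$ and $\delta$, every interior trajectory converges to $p$.*

- ***Model II.*** *The map preserves $\mathcal X$ if and only if $\delta\le\delta^*$. It preserves the interior if and only if $\delta<\delta^*$.*
  1. *If $m\ge3$ and $\delta<\delta^*$, every interior trajectory converges to $p$.*
  2. *If $m\ge3$ and $\delta=\delta^*$, every trajectory that stays interior converges to $p$, except when $m=3$ and $\gamma_1=\gamma_2=\gamma_3$. In that case the map is Li–Yorke chaotic on the circle inscribed in $\mathcal X$.*
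  3. *If $m=2$, the map is Li–Yorke chaotic for some $\delta\le\delta^*$ if and only if $p_*>q_\infty$. It is then chaotic for all $\delta\le\delta^*$ close enough to $\delta^*$. If $q_\infty<p_*\le q_0$, the chaotic step sizes form an interval $(\delta_p,\delta^*]$.*
  4. *If $m=2$, the map has orbits of all periods for some $\delta\le\delta^*$ if and only if $p_*\ge q_3$. The step sizes for which it does form an interval $[\delta_p^{II},\delta^*]$, and $\delta_p^{II}<\delta^*$ if $p_*>q_3$.*

- ***Model III.***
  1. *If $m=2$ and $p_*<1/2$, there is $\delta_p^{III}$ such that the map has orbits of all periods if and only if $\delta\ge\delta_p^{III}$. It is Li–Yorke chaotic for these $\delta$.*
  2. *If $m\ge3$, the map has orbits of all periods and is Li–Yorke chaotic for all large $\delta$.*

The last item is essentially due to [6] and is included for comparison. With three or more actions, imitation converges like the biological model, and only exponential weights are chaotic. Note that on an edge of $\mathcal X$ imitation may oscillate forever, so item II(1) cannot be proved by showing that the potential of the game is monotone.

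### 4.1. Skeleton of the proof of Theorem 1

For general $m$ we use the scaled costs $y_i=\delta\gamma_ix_i$. They are all equal exactly at $p$. In Section 4.3 we show that Model I brings any two of them closer in ratio. Under Model II this fails for pairs, and Section 4.4 gives a substitute for triples.

For $m=2$ we rescale $\delta$ so that $\gamma_1+\gamma_2=1$, and write $x=x_1$ and $p=p_1$. Model II becomes
$$f(x)=x+\delta x(1-x)(p-x).\tag2$$
In the coordinate $z=\log\frac x{1-x}$, Model III becomes
$$f(z)=z+\delta\,(p-\sigma(z)),\qquad\sigma(z)=\frac{e^z}{1+e^z}.\tag3$$
Exchanging the two actions replaces $p$ by $1-p$.

If $p\le1/2$, then $\delta^*=4/(1-p)^2$. At this step size (2) reads $f(x)=\delta^*x\big(x-\frac{1+p}2\big)^2$. The substitution $y=2x/(1+p)$ turns it into
$$g_\mu\ \text{ on }[0,1+\mu^{-1/2}],\qquad\text{where }p=P(\mu).\tag4$$
For $\mu\le27/4$, orbits that never enter $[0,1]$ are monotone, so they contribute neither entropy nor 3-cycles.

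It remains to show that the maximal step size decides what can happen. We do this for period three in Section 4.5 and for chaos in Section 4.6. Section 4.7 treats Model III.

### 4.2. Auxiliary results

We use the following known facts.

**(F1)** A continuous interval map with $f^3(z)<z<f(z)$ for some $z$ has a 3-cycle [13]. A 3-cycle implies orbits of all periods, Li–Yorke chaos and positive entropy [14, 18].

**(F2)** Entropy is continuous in families of polynomial interval maps of bounded degree. See [18] for lower semicontinuity and [22] for upper semicontinuity.

**(F3)** Positive entropy implies Li–Yorke chaos [3]. For polynomial interval maps the converse also holds. Indeed, by Smítal's theorem ([19], [18, Ch. 5]), a chaotic map of zero entropy has nested periodic intervals of periods $2^n$ with nondegenerate intersection. This intersection is a wandering interval, and polynomials have none [7, Ch. IV].

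**(F4)** The map (2) has zero entropy if $\delta p(1-p)\le2$. When this inequality is strict and $\delta<\delta^*$, all trajectories converge [9, Theorem 1]. The remaining cases follow from (F2).

In a smooth family of interval maps, *a limit of 3-cycles is a 3-cycle*. The reason is that the convex hull of a 3-cycle contains a point with $f'>0$ and a point with $f'<-1$, so it cannot shrink to a point.

After a reflection, every 3-cycle has the form
$$z_0<z_1<z_2,\qquad z_0\mapsto z_1\mapsto z_2\mapsto z_0.\tag5$$
We write $\xi=z_1-z_0$ and $\eta=z_2-z_1$.

**Lemma 1.** *Consider one of the families (2), (3). Suppose that for all $p$ and $\delta$, every cycle (5) satisfies*
$$f'(z_0)>\frac\xi{\xi+\eta}.\tag6$$
*If there is a 3-cycle at some step size, then there is one at every larger admissible step size.*

*Proof.* The set of step sizes with a 3-cycle is closed, so it suffices to treat a slightly larger step size. Call the corresponding map $\tilde f$. Both families have the form $f=\mathrm{id}+\delta V$, and $V$ has a zero $z^*\in(z_1,z_2)$. By (6),
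$$\delta\,\partial_\delta f^2(z_2)=\xi-(\xi+\eta)f'(z_0)<0,$$
so $\tilde f^2(z_2)<z_1$. Also $\tilde f(z_1)>z_2>\tilde f(z^*)$, so $\tilde f(z)=z_2$ for some $z\in(z_1,z^*)$. Then $\tilde f^3(z)<z<\tilde f(z)$, and (F1) applies. ∎

### 4.3. Game dynamics under Model I

With $K=1+\sum_jy_j$, the vector $y^+$ is proportional to $(y_i(K-y_i))_i$. Let $y_i\ge y_j>0$. Then $0<K-y_i\le K-y_j$, and
$$y_i(K-y_i)-y_j(K-y_j)=(y_i-y_j)(K-y_i-y_j)\ge0.$$
Hence $1\le y_i^+/y_j^+\le y_i/y_j$. All ratios therefore converge to positive limits. So the trajectory converges to an interior fixed point, which must be $p$.

### 4.4. Game dynamics under Model II: three or more actions

Let $\|w\|^2=\sum_i\gamma_iw_i^2$ and $\kappa=1+\delta\|x\|^2$. Model II reads
$$y_i^+=y_i(\kappa-y_i).$$
Take any $\ell\in\mathbb R^m$ with $\sum_i\ell_i=1$. Expanding the square and using $\gamma_ip_i=\bar\gamma$ gives
$$\kappa-\sum_i\ell_iy_i=1-\frac\delta4\big(\|\ell\|^2-\bar\gamma\big)+\delta\Big\|x-\frac{\ell+p}2\Big\|^2.\tag7$$
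For $\ell=e_i$, this shows that $\kappa-y_i$ has minimum $1-\delta(\gamma_i-\bar\gamma)/4$, attained only at the interior state $(e_i+p)/2$. The statements about $\delta^*$ follow, for every $m\ge2$.

Now let $m\ge3$ and $\delta\le\delta^*$. We call the case $m=3$, $\gamma_1=\gamma_2=\gamma_3$, $\delta=\delta^*$ *exceptional*.

Fix any three actions and label them $1,2,3$. In the next two lemmas, sums and products run over these three indices. Let $s_1,s_2,s_3$ be the elementary symmetric polynomials of $y_1,y_2,y_3$. Put
$$\pi_i=\prod_{j\ne i}(y_i-y_j),\qquad\Sigma_k=\sum_iy_i^k\pi_i,\qquad G=\kappa\Sigma_2-\Sigma_3.$$
Schur's inequality [10] says that $\Sigma_k\ge0$ for $k\ge1$, with equality only if the nonzero numbers among $y_1,y_2,y_3$ are equal. Our Lyapunov function is
$$L=\frac{\Sigma_1}{y_1y_2y_3}\ge0.$$

**Lemma 2.** *If $x$ and $x^+$ are interior, then $L-L^+=(2\kappa-s_1)\,G/s_3^+$.*

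*Proof.* Let $d_i=\kappa-y_i$. Then $y_1^+-y_j^+=(y_1-y_j)(d_j-y_1)$, so
$$\pi_1^+=\pi_1(d_2-y_1)(d_3-y_1)=\pi_1\big(d_2d_3-y_1(2\kappa-s_1)\big).$$
Multiply by $y_1^+=y_1d_1$ and sum cyclically. This gives $\Sigma_1^+=d_1d_2d_3\Sigma_1-(2\kappa-s_1)G$. Now divide by $s_3^+=d_1d_2d_3s_3$. ∎

**Lemma 3.** *Outside the exceptional case, $2\kappa>s_1$ and $G\ge0$ on all of $\mathcal X$. If $G=0$, then $\Sigma_2=0$ or $\kappa=y_i$ for some $i$.*

*Proof.* Apply (7) with $\ell=(e_1+e_2+e_3)/3$, for which $\|\ell\|^2\le\gamma_{\max}/3$. Since $s_1\le\delta\gamma_{\max}$,
$$\kappa-\frac{s_1}3\ \ge\ 1-\frac\delta{\delta^*}+\frac{\delta\gamma_{\max}}6\ \ge\ \frac{s_1}6.$$
Equality throughout requires $\delta=\delta^*$ and $\gamma_1=\gamma_2=\gamma_3=\gamma_{\max}$. It also requires $x=(\ell+p)/2$ and $x_1+x_2+x_3=1$, which together force $m=3$. So $2\kappa>s_1$ outside the exceptional case.

Next put $r=\sqrt{s_1^2-3s_2}$ and $T=(s_1+2r)/3$. We claim that
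$$T\Sigma_2-\Sigma_3=(s_1-2r)^2\prod_i(T-y_i).\tag8$$
Newton's identities give
$$\Sigma_2=s_1^4-5s_1^2s_2+4s_2^2+6s_1s_3,$$
$$\Sigma_3=s_1^5-6s_1^3s_2+8s_1s_2^2+(7s_1^2-12s_2)s_3.$$
So for fixed $s_1,s_2$, both sides of (8) are affine in $s_3$ with slope $-(s_1-2r)^2$. Both vanish at the triple $(T,T-r,T-r)$, which has the same $s_1$ and $s_2$. This proves (8).

If $r=0$, then $G=\Sigma_2=0$. Otherwise define
$$\ell_i=\frac13+\frac{y_i-s_1/3}r\quad(i\le3),\qquad\ell_i=0\quad(i>3).$$
Since $\sum_i(y_i-s_1/3)^2=2r^2/3$, we have $\sum\ell_i=\sum\ell_i^2=1$ and $\sum\ell_iy_i=T$. The inequality $\ell_i\le1$ says that $y_i\le T$. Moreover $\|\ell\|^2\le\gamma_{\max}$, so (7) gives $\kappa\ge T$. Therefore
$$G=(\kappa-T)\Sigma_2+(s_1-2r)^2\prod_i(T-y_i)\ge0.$$

Suppose that $G=0<\Sigma_2$. Then $\kappa=T$, and either $T=y_i$ for some $i$, as claimed, or $s_1=2r$. We exclude the second case.

The equality $\kappa=T$ forces $x=(\ell+p)/2$ and $\gamma_i\ell_i=\gamma_{\max}\ell_i$. Hence $y_i=\frac\delta2(\gamma_{\max}\ell_i+\bar\gamma)$. On the other hand, $s_1=2r$ gives $y_i=r(\ell_i+\frac13)$. Since $\ell_1,\ell_2,\ell_3$ are not all equal, we may compare coefficients, and we get $p_*=\bar\gamma/\gamma_{\max}=1/3$. As $\kappa=T$ also forces $\delta=\delta^*$, this is the exceptional case. ∎

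*Proof of II(1) and II(2).* Outside the exceptional case, take a trajectory that stays interior, and let $\Omega$ be its $\omega$-limit set. For each triple of actions, $L$ is nonnegative and nonincreasing along the trajectory. Since $s_3^+$ is bounded, $(2\kappa-s_1)G\to0$. So $G=0$ on $\Omega$ for every triple.

By Lemma 3, each $x\in\Omega$ is of one of two kinds.

- All nonzero $y_i$ are equal. Then $x$ is a fixed point, determined by its support.
- We have $\kappa=y_i$ for some $i$. Then $x=(e_i+p)/2$. This interior state is mapped to the invariant boundary, so it is not periodic.

Thus $\Omega$ is finite. A finite $\omega$-limit set is a periodic orbit, so the trajectory converges to a fixed point $\bar x$. If $\bar x_i=0$, then $x_i^+/x_i\to\kappa(\bar x)>1$, which contradicts $x_i\to0$. Hence $\bar x=p$.

In the exceptional case we may take $\gamma_i=1$ and $\delta=6$. The inscribed circle consists of the states
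$$x_k=\tfrac13\big(1-\cos(\theta+2\pi k/3)\big),\qquad k=1,2,3.$$
On it $\kappa=4$, and $y_k^+=4\sin^2(\theta+2\pi k/3)=2-2\cos(-2\theta+2\pi k/3)$. So the circle is invariant, and the map acts on it as $\theta\mapsto-2\theta$. This map has entropy $\log2$ and is chaotic by (F3). Only countably many of its orbits meet the boundary of $\mathcal X$. ∎

### 4.5. Game dynamics under Model II: two actions, period three

We first check (6) for the map (2). Since $f'''>0$, the divided differences satisfy $f[z_0,z_0,z_1]\le f[z_0,z_1,z_2]$. Along a cycle (5) we have $f[z_0,z_1]=\eta/\xi$ and $f[z_1,z_2]=-(\xi+\eta)/\eta$. Hence
$$f'(z_0)\ge f[z_0,z_1]-\xi f[z_0,z_1,z_2]=\frac\eta\xi+\frac\eta{\xi+\eta}+\frac\xi\eta>2.$$
By Lemma 1, the step sizes with a 3-cycle form either the empty set or an interval $[\delta_p^{II},\delta^*]$. So we only have to study the maps (4).

Call $\mu$ *robust* if $g_\mu^3(y)<y<g_\mu(y)$ for some $y$. Every $\mu\ge27/4$ is robust: take $y\le1/3$ with $g_\mu(y)=1$. The value $\mu=243/40$ is also robust, because $g_\mu(1/3)=9/10$ and $g_\mu^3(1/3)<0.009\,\mu^2<1/3$. So $\mu_3\le243/40$, which gives $q_3<0.423$.

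Now let $\mu<27/4$. A 3-cycle of $g_\mu$ lies in $(0,1)$. In the coordinate $z=\log y$ the map is
$$\phi(z)=\log\mu+z+2\log(1-e^z),$$
which is strictly concave. The cycle therefore has the form (5), with $\phi'(z_0)>\eta/\xi$ and $\phi'(z_2)<-1-\xi/\eta$. It follows that
$$\frac{\partial\phi^3(z_1)}{\partial\log\mu}=1+\phi'(z_0)\big(1+\phi'(z_2)\big)<0.$$
So all parameters in some interval $(\mu,\mu+\varepsilon)$ are robust. Since limits of 3-cycles are 3-cycles, $\varepsilon$ can be chosen uniformly for $\mu$ in compact subsets of $(0,27/4)$.

Starting from the 3-cycle at $\mu_3$, we conclude that every $\mu>\mu_3$ is robust. The strict inequalities persist for $\delta$ slightly below $\delta^*$. With (F1), this proves II(4).

### 4.6. Game dynamics under Model II: two actions, onset of chaos

Throughout this section $p\le1/2$. The main step is the following.

**Proposition 1.** *In the region $p\le q_0$, $\delta\le\delta^*$, positivity of the entropy of (2) is preserved*

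*(a) when $\delta$ increases with $p$ fixed;*

*(b) when $p$ increases with $\delta=\delta^*$.*

We prove it by showing that these paths cross every band-merging parameter in the same direction.

**Folds.** A *fold* is a map $Q(t)=F(t)^2$ of an interval $[0,t_*]$ into itself, where $F$ is analytic, $F(0)>0$, $F'<0$ and $SF\le0$. Put $b=Q(0)$.

If $F$ has no zero in $(0,b)$, then $h(Q)=0$. Indeed, $Q$ is monotone on the invariant interval $[0,b]$, and orbits that never enter this interval are monotone.

Otherwise let $c\in(0,b)$ be the zero of $F$, let $a$ be the fixed point of $Q$ in $(0,c)$, and set
$$D=Q(b)-a.$$

- If $D>0$, then $Q\circ Q$ maps each of $[a,c]$ and $[c,b]$ over $[a,b]$. So $h(Q)\ge\frac12\log2$.
- If $D\le0$, we call $Q$ *renormalizable*. It then exchanges $[0,a]$ and $[a,b]$. The map $RQ=Q\circ Q|_{[0,a]}$ is a fold, with $-F\circ Q$ in place of $F$, and $h(Q)=\frac12h(RQ)$.

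We write $Q_n=R^nQ$, with data $a_n,b_n,c_n,D_n$. In particular $b_{n+1}=Q_n(b_n)$. Every fold has entropy at most $\log2$. So if $h(Q)>0$, there is a first $n$ with $D_n>0$. We call it the *depth* of $Q$, and
$$h(Q)\ge2^{-n-1}\log2.\tag9$$

Define $H>0$ on the range of $F$ by $F'=-H(F)^2$. Writing $y=F(t)$, differentiation gives
$$SF=2H^3H'',\qquad Q''=2H^3\,(H+2yH').\tag{10}$$
In particular $H$ is concave.

**Lemma 4.** *If $Q$ is renormalizable and $Q''(0)\ge0$, then $b_1\le\frac38b$.*

*Proof.* Rescale so that $b=1$. Put $\lambda=\sqrt{b_1}$, so that $F$ maps $[0,1]$ onto $[-\lambda,1]$.

The function $H+(3-y)H'$ is nonincreasing, and by (10) it is nonnegative at $y=1$. So $H/(3-y)$ is nondecreasing. Thus $H^{-2}$ is $(3-y)^{-2}$ times a nonincreasing function.

The point $F^{-1}(\lambda)$ lies in $(0,c)$, and $Q$ maps it to $b_1\le a$. So $F^{-1}(\lambda)\ge a\ge\lambda^2$. Hence
$$\lambda^2\le F^{-1}(\lambda)=\frac{\int_\lambda^1H^{-2}\,dy}{\int_{-\lambda}^1H^{-2}\,dy}\le\frac{\int_\lambda^1(3-y)^{-2}\,dy}{\int_{-\lambda}^1(3-y)^{-2}\,dy}=\frac{(1-\lambda)(3+\lambda)}{(1+\lambda)(3-\lambda)}.$$
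The right side decreases in $\lambda$. At $\lambda=0.61$ it is less than $0.37<0.61^2$. So $\lambda^2<0.61^2<3/8$. ∎

**Lemma 5.** *Let $Q$ and $Q_1$ be renormalizable, and let $Q$ be convex on $[0,b]$. Then $|Q'|>1$ on $[0,b_1]$, and $Q_1$ is convex on $[0,b_1]$.*

*Proof.* Put $s=Q(b_1)$, so that $Q(s)=b_2$. We have $b_2<c_1<b_1\le a$ and $Q(c_1)=c$. It follows that $b_1<s<c$. The chord of $Q$ over $[b_1,s]$ has slope $-(s-b_2)/(s-b_1)<-1$, and convexity gives the first claim.

The map $Q$ sends $[0,c_1]$ onto $[c,b]$, where $Q$ is convex and increasing. So $Q_1$ is convex on $[0,c_1]$. Lemma 4 now applies to both $Q$ and $Q_1$, and gives $b_2\le\frac38b_1\le\frac9{64}b$.

Comparing the chords of $Q$ over $[0,b_1]$ and $[0,s]$, we get
$$b_1(b-b_2)\le s(b-s)\le b^2/4.$$
Thus $b_1\le\frac{16}{55}b$, and so $b_2\le\frac6{55}b<b/9$.

The function $F_1=-F\circ Q$ has negative derivative and nonpositive Schwarzian on all of $[0,c)$. Its range there is $(-\sqrt b,\sqrt{b_1}\,]$. The corresponding $H_1$ is positive and concave on this range, so $H_1'/H_1\le1/(y+\sqrt b)$. For $t\in[c_1,b_1]$, the value $y=F_1(t)$ lies in $[-\sqrt{b_2},0]\subset[-\sqrt b/3,0]$. Hence
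$$1+\frac{2yH_1'}{H_1}\ge1-\frac{2|y|}{\sqrt b-|y|}\ge0.$$
By (10), $Q_1''\ge0$ on $[c_1,b_1]$ as well. ∎

Now let $Q$ depend smoothly on a parameter, and let a dot denote the parameter derivative. We say that $Q$ satisfies the *cone condition* at a given parameter if, on $[0,b]$,
$$Q''\ge0\quad\text{and}\quad\dot Q=-Q'w\quad\text{with }w>0,\ w'\le0.$$
The condition on $w$ is the one taken from [8].

**Lemma 6.** *Suppose that $Q$ satisfies the cone condition, that $Q_0,\dots,Q_N$ are renormalizable, and that $D_N=0$. Then $\dot D_N>0$.*

*Proof.* Let $N\ge1$. By the chain rule, $\dot Q_1=-Q_1'w_1$, where
$$w_1=w+\frac{w\circ Q}{Q'},\qquad w_1'=w'+w'\circ Q-\frac{(w\circ Q)\,Q''}{(Q')^2}.\tag{11}$$
On $[0,b_1]$ we have $t\le Q(t)\le b$, and $Q'<-1$ by Lemma 5. So $w_1>0$ and $w_1'\le0$ there. By Lemma 5 again, $Q_1$ satisfies the cone condition. By induction we may assume that $N=0$, that is, $Q(b)=a$.

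Let $k=(b-a)/a$. Convexity and $Q'(c)=0$ give
$$|Q'(0)|\ge k\ge|Q'(a)|\ge\frac a{c-a},\qquad Q'(b)>\frac a{b-c}.$$
Hence $0<(b-c)/a=k-(c-a)/a\le k-1/k$. So $k>1$ and $Q'(b)>k/(k^2-1)$.

We have $\dot b=|Q'(0)|\,w(0)$ and $\dot a=|Q'(a)|\,w(a)/(1+|Q'(a)|)$. Since $w\le w(0)$,
$$\dot D=Q'(b)\big(\dot b-w(b)\big)-\dot a\ \ge\ w(0)\Big(Q'(b)(k-1)-\frac k{k+1}\Big)>0.\qquad∎$$

**A normal form.** Consider a path (a) or (b) that starts at a map of positive entropy. By (F4), $\delta p(1-p)>2$ at the start, and hence along the whole path. So $p>1/3$ and $f'(p)<-1$. Put
$$\nu=1-p+p^2,\qquad A=-\min f'=\frac{\delta\nu}3-1>1,\qquad x=\frac{1+p}3+\sqrt{\frac A{3\delta}}\;z.$$
In the coordinate $z$, the map (2) is
$$f(z)=v-\tfrac A3(z+1)^2(2-z),\qquad f'(z)=A(z^2-1),$$
where $v=f(-1)$. The equilibrium becomes a fixed point $\alpha\in(-1,0)$, with
$$\alpha^2=\frac{(1-2p)^2}\nu\cdot\frac{1+A}A.\tag{12}$$

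The state $x=0$ becomes a fixed point $z_-<-1$. Since $\delta\le\delta^*$, we have $f(-2)=f(1)\ge z_-=f(z_-)$, and so $z_-\le-2$. As $f(z)\ge z$ on $[z_-,\alpha]$,
$$f(1)=f(-2)=v-\tfrac43A\ge-2.\tag{13}$$

We parametrize both paths by $A$. On path (b), (4) gives $A=\mu/3$ and $v=\frac43A-2$. So $\dot v=\frac43$, and $v\le\frac12$ because $\mu\le45/8$.

On path (a), the value $B=f(0)=v-\frac23A$ is a negative constant times $(1+A)^{3/2}A^{-1/2}$. By (13), $B\ge-4/3$. Hence
$$\dot v=\frac23+B\,\frac{2A-1}{2A(1+A)}\in\Big(0,\frac23\Big).$$
In particular $v$ is at most its value at $\delta^*$. On both paths, therefore,
$$v\le\tfrac12,\qquad0\le\dot v\le\tfrac43.\tag{14}$$

Whenever $v<1$, the interval $[z_-,v]$ is invariant, and orbits that never enter it are monotone. In the coordinate $t=v-z$, the restriction of $f$ to this interval is $Q(t)=F(t)^2$, where $F=\sqrt{A/3}\,(z+1)\sqrt{2-z}$. The function $|F'|^{-1/2}$ is proportional to $(2-z)^{1/4}(1-z)^{-1/2}$. This is log-convex, hence convex, so $SF\le0$. Thus $Q$ is a fold, and $h(Q)=h(f)$.

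Differentiating in $A$ at fixed $t$ gives $\dot Q=-Q'w$ with $w(t)=\omega(z)$, where
$$\omega(z)=\dot v+\frac{\psi(z)}A,\qquad\psi(z)=\frac{f(z)-v}{f'(z)}=\frac13\Big(z+\frac2{1-z}\Big).$$
The fold $Q$ need not be convex, but its first renormalization is.

**Lemma 7.** *On either path, if $Q$ is renormalizable, then $Q_1$ satisfies the cone condition.*

*Proof.* The inequality $b>c$ reads $A(v+1)(2-v)>3$, so $A>4/3$. Since $p>1/3$, we have $(1-2p)^2/\nu<1/7$. Then (12) gives $\alpha>-1/2$.

The domain of $Q_1$ corresponds to $z\in[\alpha,v]\subset[-\frac12,\frac12]$. For such $z$ put $\tilde z=f(z)$. Then $A(1-z^2)>1$, and $\tilde z\in[-2,\alpha]$ by (13).

*Convexity.* We need $(f^2)''\le0$, which is the inequality
$$z(\tilde z^2-1)\le A(1-z^2)^2\,|\tilde z|.$$
If $z\ge0$, the left side is at most $\frac34|\tilde z|$, while $A(1-z^2)^2>\frac34$. If $z<0$, then $|z|\le|\alpha|\le|\tilde z|$, so the left side is at most $(1-z^2)|\tilde z|$. The inequality holds in both cases.

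*Positivity.* By (11), $w_1(t)=W(z)$, where
$$W(z)=\omega(z)-\frac{\omega(\tilde z)}{A(1-z^2)}.$$
This is positive, because $\omega$ is increasing, $\omega(z)>0$ and $\tilde z\le z$.

*Monotonicity.* We need $W'\ge0$. We have
$$AW'(z)=\psi'(z)+\psi'(\tilde z)-\frac{2z\,\omega(\tilde z)}{(1-z^2)^2}\ \ge\ \frac23+\frac2{3(1-z)^2}-\frac{2z\,\omega(\tilde z)}{(1-z^2)^2}.$$
From $\psi(-2)=-\frac49$, $\psi(0)=\frac23$ and (14), we get $-\frac13\le\omega(\tilde z)\le\frac{11}6$. If $z<0$, the subtracted term is at most $\frac{16}{27}<\frac23$. If $z\ge0$, then $2z/(1+z)^2\le\frac49$, and so
$$(1-z)^2AW'(z)\ge\frac56-\frac49\cdot\frac{11}6>0.\qquad∎$$

*Proof of Proposition 1.* Suppose the proposition fails. By (F2), there are $A_0<A_2$ on the path such that $h>0$ on $[A_0,A_2)$ and $h=0$ at $A_2$. Let $n(A)$ be the depth of $Q$ for $A\in[A_0,A_2)$. Where they are defined, the $D_k$ depend smoothly on $A$.

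If $D_k=0$, then $b_{k+1}=a_k$ is fixed by $Q_{k+1}$, so $D_{k+1}>0$. At a parameter of depth $n$ we therefore have $D_k<0$ for $k\le n-2$, and $D_n>0$. Nearby parameters have depth $n-1$ or $n$. So each set $\{A:n(A)\le N\}$ is open.

Let $N=\max\{1,n(A_0)\}$. Suppose that the depth exceeds $N$ somewhere, and let $A_1>A_0$ be the first such parameter. At $A_1$ we have $D_k\le0$ for $k\le N$, and hence $D_k<0$ for $k<N$. These strict inequalities persist near $A_1$. So $D_N>0$ just to the left of $A_1$. It follows that $D_N(A_1)=0$ and $\dot D_N(A_1)\le0$. This contradicts Lemma 6, which applies to $Q_1$ by Lemma 7.

Thus the depth is at most $N$ on $[A_0,A_2)$. By (9) and (F2), $h\ge2^{-N-1}\log2$ at $A_2$, a contradiction. ∎

*Proof of II(3).* We first show that $h(g_\mu)>0$ for all $\mu\ge45/8$. By Section 4.5 we may assume that $\mu\le243/40$. Let $\beta_j=g_\mu^j(1/3)$. Then
$$\beta_1=\tfrac4{27}\mu\in\big[\tfrac56,\tfrac9{10}\big],\qquad\beta_2=\tfrac{27}4\beta_1^2(1-\beta_1)^2\le\tfrac{25}{192},\qquad\beta_3=\tfrac{27}4\beta_1\beta_2(1-\beta_2)^2.$$
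Moreover,
$$\frac{d\log\beta_3}{d\beta_1}=\frac1{\beta_1}+\frac{1-3\beta_2}{1-\beta_2}\Big(\frac2{\beta_1}-\frac2{1-\beta_1}\Big)\le1.2-0.7\cdot9.6<0.$$
So $\beta_3$ is at most its value at $\mu=45/8$, which is below $0.56$. The fixed point $1-\mu^{-1/2}$ exceeds $0.57$. Also $\beta_2<1/3$. In terms of the fold $Q$, these inequalities say that $b>c$ and $D>0$. So the entropy is positive.

By Proposition 1(b), (F2) and (F4), the set of $p\le1/2$ with positive entropy at $\delta^*$ is $(q_\infty,1/2]$, where $1/3\le q_\infty<q_0$.

If $p\le q_\infty$, Proposition 1(a) shows that the entropy is zero for every $\delta\le\delta^*$. If $p>q_\infty$, it is positive near $\delta^*$ by (F2). If $q_\infty<p\le q_0$, Proposition 1(a) and (F2) show that it is positive exactly on an interval $(\delta_p,\delta^*]$. By (F3), these are the stated results on Li–Yorke chaos. ∎

### 4.7. Game dynamics under Model III

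We check (6) for the map (3). Take a cycle (5) and write $\sigma_j=\sigma(z_j)$. The cycle equations give
$$\delta(\sigma_1-\sigma_0)=\xi-\eta,\qquad\delta(\sigma_2-\sigma_1)=\xi+2\eta,\qquad\delta(\sigma_2-\sigma_0)=2\xi+\eta.\tag{15}$$
In particular $\eta<\xi$.

Let $E(t)=\sinh(t/2)/(t/2)$. The logistic function satisfies
$$\sigma(z)-\sigma(z')=(z-z')\,E(z-z')\sqrt{\sigma'(z)\sigma'(z')}.$$
Apply this to $(\sigma_1-\sigma_0)(\sigma_2-\sigma_0)/(\sigma_2-\sigma_1)$ and use (15). We get
$$\frac{\xi+\eta}\eta\,\delta\sigma'(z_0)=\frac{C\,E(\eta)}{E(\xi)E(\xi+\eta)},\qquad C=\frac{(\xi-\eta)(2\xi+\eta)}{\xi(\xi+2\eta)}<2.$$
Condition (6) says that the left side is less than $1$. The function $\log E$ is convex and vanishes at $0$, so $E(\xi+\eta)\ge E(\xi)E(\eta)$. It therefore suffices to prove that $C<E(\xi)^2$.

If $\eta\ge\xi/3$, then $C\le1<E(\xi)^2$. If $\xi\ge3$, then $E(\xi)^2\ge E(3)^2>2$.

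The remaining case, $\xi<3$ and $\tau:=\eta/\xi<1/3$, does not occur. In that case $\eta<1$. Since $\sigma$ is a concave function of $e^z$, (15) would give
$$\frac{1+2\tau}{1-\tau}=\frac{\sigma_2-\sigma_1}{\sigma_1-\sigma_0}\le\frac{e^\eta-1}{1-e^{-\xi}}\le(e-1)\,\eta\,\frac{1+\xi}\xi<7\tau.$$
This is impossible, because $7\tau^2-5\tau+1>0$.

So Lemma 1 applies. The set of step sizes with a 3-cycle is closed, and for $p\ne1/2$ it is nonempty [5, Theorem 3.11]. It is therefore a half-line $[\delta_p^{III},\infty)$. With (F1), this proves III(1).

For III(2), label the actions so that $p_1=p_*\le1/3$. The segment $y_2=\dots=y_m$ is invariant. On it, $x_1$ follows the two-action dynamics with equilibrium $p_1$ and step size $\delta\bar\gamma/(p_1(1-p_1))$. So III(1) applies, and the proof of Theorem 1 is complete. ∎

## 5. Discussion

In linear congestion games with $\delta<\delta^*$, chaos under imitation requires that only two actions be in use. Each face of the simplex is again a game of the form (1). So a population with three or more actions present converges to the equilibrium of its support, however rare the third action is at the start. With two actions, chaos is possible exactly when both equilibrium shares exceed $q_\infty$.

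Two questions remain open. First, for $p_*>q_0$ under Model II, and under Model III, we have not shown that the Li–Yorke chaotic step sizes form an interval. Our exact step-size thresholds in those cases concern orbits of all periods. Second, Lemma 2 uses the fact that costs are proportional to loads, and it does not cover affine costs with different intercepts.
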